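\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\V}{\mathbf{V}}

\begin{document}

\title{UNIFORM ASYMPTOTICS FOR THE CONDITIONAL SOJOURN TIME IN THE $M/G/1$-PS QUEUE WITH LIGHT OR REGULARLY VARYING TAILS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the sojourn time of a job of size $x$ in the $M/G/1$ processor sharing queue. Suppose that the service density is bounded by a decaying exponential and is bounded away from zero near the origin. We prove a single formula for the sojourn time density at time $t$, with relative error $O(t^{-1/2})$ as $t\to\infty$, uniformly in $0<x<t$ and in the load $\rho_0\le\rho<1$. Here $\rho_0>0$ must satisfy a Cram\'er condition, and it is arbitrary for exponential service. The formula covers all the large time ranges that Zhen and Knessl \cite{ZK1} treated separately for the $M/M/1$ model, and the regions between them. For regularly varying service times and a fixed load we find the tail as $x\to\infty$, uniformly in $t\ge\delta x\log^3x$. It oscillates on the scale $x\log^3x$ and is purely exponential beyond it.
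\end{abstract}

\section{Introduction}

Under processor sharing (PS) a server divides its capacity equally among the customers present. Kleinrock \cite{KL} proposed this discipline as a model of time-shared computers. Its basic performance measure is the equilibrium sojourn time $\V(x)$ of a customer who needs $x$ units of service. With Poisson arrivals and load $\rho<1$ the mean of $\V(x)$ is $x/(1-\rho)$, but its distribution is complicated. The Laplace transform was found by Coffman, Muntz and Trotter \cite{CMT} for exponential service, and by Yashkov \cite{YA} and Ott \cite{OT} for general service. We write $p(t|x)$ for the density of the continuous part of $\V(x)$.

Zhen and Knessl \cite{ZK1} inverted the transform asymptotically for the $M/M/1$-PS model. For fixed $\rho$, their Theorem 2.1 has four cases. In the first three $x\to\infty$, with $x(t-x)$, $t/x$ or $t/x^2$ held fixed. In the fourth $x$ is fixed and
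\begin{equation}\label{pole}
p(t|x)\sim F(x)e^{r_*(x)t},\qquad t\to\infty .
\end{equation}
Their Theorem 2.2 has six further cases, for $\rho\uparrow1$. From these they recovered results of Morrison \cite{MO} and Flatto \cite{FL} on the unconditional distribution. In \cite{ZK2} they derived the corresponding expansions for general light-tailed service densities. In both papers each expansion belongs to its own scaling, neighboring expansions are joined by matching, and no uniform error bound is given. For fixed $x$, Egorova and Zwart \cite{EZ} proved the analogue of \eqref{pole} for $\Pr[\V(x)>t]$ when service is exponential, and for general service when the load is high or $x$ is small. A result of Yashkov for fixed $x$ is also quoted in \cite{ZK2}.

Here we improve on these results in two ways. First, we replace the separate expansions by one formula, and prove that its relative error is $O(t^{-1/2})$, uniformly in $0<x<t$ and $\rho_0\le\rho<1$. This holds for every service density that has an exponential upper bound, a positive lower bound near $0$, and satisfies a Cram\'er condition at the load $\rho_0$. For the $M/M/1$ model its range contains the four cases of \cite[Theorem 2.1]{ZK1} and the five cases of \cite[Theorem 2.2]{ZK1} in which $t\to\infty$.

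Second, we find what replaces the third and fourth cases, for the tail probability at a fixed load, when the service time is regularly varying. For light tails the decay becomes purely exponential on the scale $t\asymp x^2$. For regularly varying tails this happens on the much shorter scale $t\asymp x\log^3x$, and the transition is oscillatory.

Most other work concerns the unconditional sojourn time. Its tail was found by Egorova, Zwart and Boxma \cite{EZB} for deterministic service and by Zwart and Boxma \cite{ZB} for regularly varying service. Mandjes and Zwart \cite{MZ} obtained logarithmic asymptotics for renewal arrivals.

Several of our tools come from earlier work. Geometric sums are the basis of \cite{EZ,EZB}. The delay equation in Section 4 is equivalent to the series for the transform in \cite{ZB}. The function $f_H$ below is, up to scaling, the heavy traffic series of \cite{ZK1}. We use it as a non-Gaussian base for a saddle point approximation, in the spirit of Wood, Booth and Butler \cite{WBB}. The Fourier arguments for renewal densities and for smoothing follow Stone \cite{ST1,ST2}.

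Section 2 states the results. They are proved in Section 3 for light tails and in Section 4 for heavy tails. Section 5 contains some closing remarks.

\section{Summary of results}

We take the mean service time to be $1$, so that the arrival rate is $\rho$. The service time has tail $\bar B$ and Laplace transform $\hat b$. A hat always denotes a Laplace transform. Put
\[
\psi(\theta)=\theta-\rho+\rho\hat b(\theta),\qquad
\kappa(\theta)=\frac{\psi(\theta)}{\theta}=1-\rho\int_0^\infty e^{-\theta y}\bar B(y)\,dy,
\]
and $\bar\rho(x)=\rho\int_x^\infty\bar B(y)\,dy$. The formula of Yashkov and Ott (see \cite[(2.2)--(2.3)]{ZK2}) can be rearranged as
\begin{equation}\label{LT}
\E[e^{-s\V(x)}]=\frac{1-\rho}{\Delta(s;x)},\qquad
\int_0^\infty e^{-\theta x}\big[\Delta(s;x)+\bar\rho(x)\big]dx=\frac{\kappa(\theta)^2}{\psi(\theta)-s},
\end{equation}
for $\Re\theta$ large. The function $\Delta(s)=\Delta(s;x)$ is entire in $s$. We shall see that it has a largest real zero $r_*=r_*(x)<0$, which is simple. We set $F(x)=(1-\rho)/\Delta'(r_*)$.

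Assume first that the service time has a density $b$, and that for some $K>0$ and $0<\beta<\beta_0$
\begin{equation}\label{light}
b(y)\le Ke^{-\beta_0y},\qquad \rho_0\int_0^\infty ye^{\beta y}b(y)\,dy=1 .
\end{equation}
The second relation defines $\rho_0\in(0,1)$. Then $\V(x)$ has mass $(1-\rho)\bar\rho(x)^{n-1}e^{-n\rho x}$ at $t=nx$ for $n\ge1$, and the rest of its law has a density $p(t|x)$ on $t>x$. Statements about $p(t|x)$ are meant for almost every $t$.

For $\rho_0\le\rho<1$ and $0<x<t$, define real numbers $\theta_*<\theta_0$ by $\psi'(\theta_*)=0$ and $\psi'(\theta_0)=x/t$, and let
\[
s_*=\psi(\theta_*),\quad d=\tfrac12\psi''(\theta_*),\quad h=\sqrt{-s_*/d},\quad H=hx,\quad \tau=\frac{td}{x^2}.
\]
Let $v_n\in((n-1)\pi,n\pi)$ solve $v+2\arctan(v/H)=n\pi$, and put
\[
a_n=\frac{2(-1)^{n+1}v_n^2}{v_n^2+H^2+2H},\qquad
f_H(\tau)=\sum_{n=1}^\infty a_ne^{-v_n^2\tau},\qquad
\Theta_H(\tau)=\frac{f_H(\tau)}{a_1e^{-v_1^2\tau}} .
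\]
The work arriving in a period of length $t$ has density $g_t(y)=e^{-\rho t}\sum_{n\ge1}(\rho t)^nb^{*n}(y)/n!$ on $y>0$. Finally, let
\begin{equation}\label{J}
J(t,x)=\Big[\frac{\kappa(\theta_*)}{\kappa(\theta_0)}\Big(1+\frac1{2H\tau}\Big)\Big]^2
\sqrt{4\pi td}\;e^{\theta_*x-s_*t+1/(4\tau)}\,g_t(t-x).
\end{equation}

\begin{theorem}\label{th1}
Assume \eqref{light} and $\liminf_{y\downarrow0}b(y)>0$. There are $t_0,c>0$ such that the following hold for all $\rho_0\le\rho<1$. These constants, and those in the $O$-terms, depend only on $b$ and $\rho_0$.
\begin{enumerate}
\item For all $x>0$ and $t>\max(x,t_0)$,
\begin{equation}\label{main}
p(t|x)=F(x)e^{r_*(x)t}\,\Theta_H(\tau)\,J(t,x)\Big[1+O\Big(\frac{1+x}{t+x^2}\Big)\Big].
\end{equation}
In particular, the relative error is $O(t^{-1/2})$.
\item As $x\to\infty$,
\begin{equation}\label{rF}
\begin{split}
r_*(x)&=s_*-\frac{v_1^2d}{x^2}+O(x^{-3}),\\
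F(x)&=\frac{(1-\rho)d^2h^2a_1}{\kappa(\theta_*)^2\,x}\,e^{-\theta_*x}\big[1+O(x^{-1})\big].
\end{split}
\end{equation}
\item For all $x>0$ and $t\ge(1+x)^2$,
\[
p(t|x)=F(x)e^{r_*(x)t}\big[1+O\big(e^{-ct/(1+x)^2}\big)\big].
\]
\end{enumerate}
Without the lower bound on $b$, parts 2 and 3 still hold, and part 1 holds for $x\le u_1t$, for each fixed $u_1<1$, with constants that also depend on $u_1$.
\end{theorem}

To compare this with \cite{ZK1}, put
\[
R_H(\tau)=\tfrac12\sqrt{\pi\tau}\,(1+2H\tau)^2e^{1/(4\tau)}f_H(\tau).
\]
When $x$ is large and $\tau$ is bounded, substitution of \eqref{rF} and \eqref{J} shows that \eqref{main} is equivalent to
\begin{equation}\label{short}
p(t|x)=(1-\rho)\Big[\frac{x}{t\kappa(\theta_0)}\Big]^2g_t(t-x)\,R_H(\tau)\big[1+O(x^{-1})\big].
\end{equation}
For $b(y)=e^{-y}$ every $\rho_0\in(0,1)$ is allowed. In that case
\[
\theta_*=\sqrt\rho-1,\quad s_*=-(1-\sqrt\rho)^2,\quad \tau=\frac{t}{\sqrt\rho\,x^2},\quad H=\rho^{1/4}(1-\sqrt\rho)x,
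\]
and, with $I_1$ the modified Bessel function,
\[
J=\Big[\frac{1-\sqrt\rho+\rho^{1/4}x/(2t)}{1-\sqrt{\rho(1-x/t)}}\Big]^2
\frac{2\sqrt\pi\rho^{1/4}t}{\sqrt{t-x}}\,
e^{\sqrt\rho\,(x-2t+x^2/(4t))}I_1\big(2\sqrt{\rho t(t-x)}\big).
\]
As $\tau\to0$ we have $R_H\to1$, and \eqref{short} gives cases 1 and 2 of \cite[Theorem 2.1]{ZK1} and the heavy traffic cases 3 and 4. For fixed $\tau$ we have $J\to1$. Then $H\to\infty$ gives case 3, while $H\to0$ and fixed $H$ give the heavy traffic cases 5 and 6. Part 3 covers case 4 and the heavy traffic case 2, with an exponentially small relative error.

We turn to heavy tails, where no density is assumed. Let $\mathbf W$ be the equilibrium waiting time of the same queue under first-in first-out service, so that $\E[e^{-\theta\mathbf W}]=(1-\rho)/\kappa(\theta)$.

\begin{theorem}\label{th2}
Fix $0<\rho<1$, and let $\bar B$ be regularly varying with index $-\alpha$, where $\alpha>1$. Put $\ell=-\log\Pr[\mathbf W>x]$, so that $\ell\sim(\alpha-1)\log x$. The following hold as $x\to\infty$.
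\begin{enumerate}
\item The decay rate and the constant satisfy
\[
r_*(x)=-\frac{1-\rho}{x}\Big[\ell-\frac{2(\alpha-1)+o(1)}{\ell}\Big],\qquad
\frac{F(x)}{|r_*(x)|}\sim\frac{e^\ell}{\ell}.
\]
\item There is a period
\[
L(x)=\frac{x}{1-\rho}\Big[1-\frac{2(\alpha-1)+o(1)}{\ell^2}\Big]
\]
such that for each $\delta>0$, uniformly in $t\ge\delta x\ell^3$,
\begin{equation}\label{heavy}
\Pr[\V(x)>t]\sim\frac{e^\ell}{\ell}\,e^{r_*(x)t}\Big[1+2\sum_{n=1}^\infty e^{-2\pi^2n^2\varsigma}\cos\frac{2\pi nt}{L(x)}\Big],
\end{equation}
where $\varsigma=4(\alpha-1)(1-\rho)t/(x\ell^3)$.
\end{enumerate}
\end{theorem}

Poisson summation turns the bracket in \eqref{heavy} into
\begin{equation}\label{wrapped}
\frac1{\sqrt{2\pi\varsigma}}\sum_{n=-\infty}^\infty\exp\Big[-\frac{(t/L(x)-n)^2}{2\varsigma}\Big],
\end{equation}
so it is bounded away from zero in the stated range. It tends to $1$ when $t/(x\log^3x)\to\infty$, and it oscillates when this ratio stays bounded.

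\section{Derivations for the case of light tails}

In this section $c$ and $C$ are positive constants that may change from line to line. They, and the $O$-terms, are uniform in $\rho$, $x$ and $t$. The objects $\psi$, $\theta_*$ and $\Delta$ also make sense at $\rho=1$, so we may use the compactness of $[\rho_0,1]$. Note that $-\beta\le\theta_*\le0$ and $d\asymp1$. Fix $\beta_1\in(\beta,\beta_0)$.

Call a function on $(0,\infty)$ \emph{tame} if its modulus is at most $Ce^{-cy}$. A tame probability density $k$ is bounded and has half its mass on a fixed interval. Hence
\begin{equation}\label{cf}
|\hat k(i\omega)|\le1-c\min(\omega^2,1).
\end{equation}

We write $u=x/t$ and consider five ranges. Range I is $x\le x_1$. Range II is $x>x_1$, $\tau\ge\tau_0$. When $x>x_1$ and $\tau<\tau_0$, Ranges III, IV and V are $u\le u_0$, $u_0<u\le u_1$ and $u>u_1$. The constants $\tau_0$ and $u_0$ will be small and $u_1$ will be close to $1$. After these we choose $x_1$ large, and then $t_0$.

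\paragraph{A geometric sum.}
This paragraph applies to every service distribution. Consider a process that rises at unit speed, jumps down by a service time at rate $\rho$, and is reflected at $0$. Let $\mathbf T_y$ be the time it needs to reach $x$ from $y\in[0,x]$. By \cite[Proposition 2]{PI},
\[
\E[e^{-s\mathbf T_y}]=\frac{Z_s(y)}{Z_s(x)}\quad(s\ge0),\qquad \hat Z_s(\theta)=\frac{\kappa(\theta)}{\psi(\theta)-s}.
\]
Here $Z_s(0)=1$, and $Z_s(y)$ is entire in $s$ and continuous in $(s,y,\rho)$. Let $P_0$ be the law of $\mathbf T_0$. Let $P_1$ be the mixture of the laws of $\mathbf T_{(x-y)^+}$ with weight $\bar B(y)\,dy$. By \eqref{LT},
\[
\Delta(s)=Z_s(x)-\rho\int_0^\infty\bar B(y)Z_s((x-y)^+)\,dy,
\]
and so
\begin{equation}\label{geom}
\Delta(s)=Z_s(x)[1-\rho\hat P_1(s)],\qquad
\E[e^{-s\V(x)}]=\frac{(1-\rho)\hat P_0(s)}{1-\rho\hat P_1(s)} .
\end{equation}

Each $\mathbf T_y$ is stochastically smaller than $\mathbf T_0$. From any $y<x$ the process visits $0$ before $x$ with positive probability. Thus, for fixed $x$ and $s<0$, $\hat P_1(s)$ lies between a positive multiple of $\hat P_0(s)$ and $\hat P_0(s)$. By Landau's theorem a finite abscissa of convergence is a singular point, so $\hat P_0=1/Z_s(x)$ tends to infinity there. It also does so if the abscissa is $-\infty$. Hence $\rho\hat P_1(s)=1$ has a unique root to the right of the abscissa. This root is the largest real zero $r_*$ of $\Delta$. It is simple, and it is the abscissa of convergence for $\V(x)$.

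\paragraph{Range I.}
We first show that
\begin{equation}\label{Ttail}
e^{-r_*x}\le C,\qquad e^{-r_*t}\Pr[\mathbf T_0>t]\le Ce^{-ct/x}\qquad(0<x\le x_1).
\end{equation}
Let $x\le\rho_0/4$. A period of length $x$ without jumps completes the passage, so $\Pr[\mathbf T_0>t]\le x^{\lfloor t/x\rfloor}$. Also
\[
1=\rho\hat P_1(r_*)\ge\bar\rho(x)e^{-\rho x}e^{-r_*x}\ge\tfrac12\rho_0e^{-r_*x}.
\]
These two bounds give \eqref{Ttail}. At a point $(x,\rho)$ of $[\rho_0/4,x_1]\times[\rho_0,1]$, choose $s'<s''<r_*$ with $Z_s(x)>0$ on $[s',0]$ and $\Delta(s'')<0$. Both properties persist in a neighborhood, where therefore $r_*>s''$ and $\hat P_0(s')\le C$. Markov's inequality and a finite cover complete the proof of \eqref{Ttail}.

Paths without jumps give $\mathbf T_y$ an atom at $x-y$. On any other path with $\mathbf T_y=t$, the last jump occurs in $[t-x,t]$. The level at which it lands has density at most $K$, apart from an atom at $0$. So the rest of the law of $\mathbf T_y$ has density at most $(1+Kx)\Pr[\mathbf T_0>t-x]$. For every $x$, it follows that $P_0$ and $\rho P_1$ have their only atoms at $x$, with masses $e^{-\rho x}$ and $\bar\rho(x)e^{-\rho x}$. By \eqref{geom} this gives the atoms of $\V(x)$ listed in Section 2. For $x\le x_1$, \eqref{Ttail} now yields
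\[
e^{-r_*t}P_0=e_0\delta_x+k_0,\qquad e^{-r_*t}\rho P_1=e_1\delta_x+k_1,\qquad 0\le k_j(t)\le Ce^{-ct/x},
\]
with $e_0\asymp1$. The second measure has total mass $1$, and
\[
1-e_1\ge\rho\int_0^x\bar B(y)e^{-\rho y}dy\ge cx .
\]

Let $\Gamma=\sum_{n\ge0}e_1^n\delta_{nx}$. Then
\[
(\Gamma*k_j)(t)\le C\sum_{nx\le t}e^{-cnx}e^{-c(t-nx)/x},
\]
so $\Gamma*k_j$ is tame, uniformly as $x\to0$. In particular $k=\Gamma*k_1$ is a tame probability density, with mean $m\asymp1$. Let $U=\sum_{n\ge1}k^{*n}$. By \eqref{cf}, the bound $|\hat k'|\le C$ and the expansion $1-\hat k(s)=ms+O(s^2)$, we have $|1-\hat k(s)|\ge c\min(|s|,1)$ in a fixed strip around the imaginary axis. The transform of $U-k$ is $\hat k^2/(1-\hat k)$, which is integrable on vertical lines $\Re s\ne0$ by Plancherel's theorem. Moving the line of inversion past $0$ gives $U(t)=1/m+O(e^{-ct})$.

Put $\Gamma_0=(e_0\delta_x+k_0)*\Gamma$. Its mass $|\Gamma_0|$ is at least $c$. Since $1-e_1\ge cx$, we have $\int e^{ct}\Gamma_0(dt)\le C|\Gamma_0|$ for small $c$. By \eqref{geom},
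\[
\frac{e^{-r_*t}p(t|x)}{1-\rho}=(\Gamma*k_0)(t)+(\Gamma_0*U)(t)=\frac{|\Gamma_0|}{m}\big[1+O(e^{-ct})\big].
\]
The constant is identified by the residue of the transform at $r_*$. Thus
\begin{equation}\label{I}
p(t|x)=F(x)e^{r_*t}\big[1+O(e^{-ct})\big]\qquad(0<x\le x_1).
\end{equation}

\paragraph{Two preliminary lemmas.}
The first concerns the comparison function. For $\xi=v^2$ let
\[
N_H(\xi)=\frac{(v+H)^2e^v-(v-H)^2e^{-v}}{2v},\qquad q_H(v)=\Big(\frac{v-H}{v+H}\Big)^2e^{-2v}.
\]
For real $z$ and $0\le\nu\le\mu$ let
\begin{equation}\label{m}
m_{\mu,\nu}(z)=\Big(\frac{1+i\mu z}{1+i\nu z}\Big)^2
=1+2i(\mu-\nu)z+z^2\Big[\frac{2\nu(\mu-\nu)}{1+i\nu z}-\frac{(\mu-\nu)^2}{(1+i\nu z)^2}\Big].
\end{equation}
We write $m_H$ for this function with the parameters $\mu_H=\sqrt{2\tau}$ and $\nu_H=\sqrt{2\tau}/(1+2H\tau)$.

\begin{lemma}\label{theta}
The zeros of $N_H$ are the points $-v_n^2$, with $N_H'(-v_n^2)=1/a_n$, and $\hat f_H=1/N_H$. Uniformly in $H>0$,
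\[
v_2^2-v_1^2\ge c,\qquad a_1\asymp(1+H)^{-2},\qquad 0\le1-\Theta_H(\tau)\le Ce^{-c\tau},
\]
and $\Theta_H(\tau)\ge c(\tau_0)>0$ for $\tau\ge\tau_0$. Moreover,
\begin{equation}\label{R}
R_H(\tau)=\frac1{\sqrt{2\pi}}\int_{-\infty}^\infty\frac{e^{-z^2/2}m_H(z)}{1-q_H(v)}\,dz,\qquad v=\frac{1+i\mu_Hz}{2\tau},
\end{equation}
and $R_H(\tau)=1+O(\tau)$ for $\tau\le1$.
\end{lemma}

\begin{proof}
Since $|q_H(v)|<1$ for $\Re v>0$, and $N_H(0)>0$, all zeros are negative. The identity
\[
N_H(-v^2)=v^{-1}(v^2+H^2)\sin\big(v+2\arctan(v/H)\big)
\]
locates them and gives the derivatives. Summing residues gives $\hat f_H=1/N_H$.

The family $N_H/(1+H)^2$ extends continuously to $H\in[0,\infty]$. Its end members are $v\sinh v$ and $(\sinh v)/v$, whose zeros in $\xi$ are simple. Compactness gives the bounds on $v_2^2-v_1^2$ and $a_1$.

As $N_H$ has order $1/2$, Hadamard's theorem gives
\[
\hat\Theta_H(\xi)=\frac1\xi\prod_{n\ge2}\Big(1+\frac{\xi}{v_n^2-v_1^2}\Big)^{-1}.
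\]
So $\Theta_H$ is the distribution function of a sum of independent exponential variables with rates $v_n^2-v_1^2\ge cn^2$. Comparison with the rates $cn^2$ gives the bounds on $\Theta_H$.

Inverting $1/N_H$ along $\Re v=1/(2\tau)$ gives \eqref{R}. The last claim follows from \eqref{m} and $|q_H|\le e^{-1/\tau}$.
\end{proof}

The second lemma is a form of the classical saddle point approximation for compound Poisson sums (see \cite{JE}).

\begin{lemma}\label{CP}
Let $\mathbf S$ be a compound Poisson variable with $n\ge1$ expected jumps and a tame jump density $k$. Let $\bar y$ be its mean, $\Sigma^2\asymp n$ its variance and $g$ its density on $(0,\infty)$. If $f$ is real and tame, and vanishes on the negative axis, then
\[
g(\bar y)=\frac1{\sqrt{2\pi}\,\Sigma}+O(n^{-3/2}),\qquad
\E[f(\bar y-\mathbf S)]=\frac{\hat f(0)}{\sqrt{2\pi}\,\Sigma}+O(n^{-3/2}).
\]
\end{lemma}

\begin{proof}
Outcomes with at most one jump contribute $O(ne^{-n})$. The rest of the law has transform $e^{-n}(e^{n\hat k}-1-n\hat k)$, of modulus at most $n^2|\hat k|^2e^{-n(1-|\hat k|)}$. By \eqref{cf} and Plancherel's theorem, frequencies outside a small fixed interval around $0$ contribute $O(e^{-cn})$ to the inversion integral. Inside that interval the real part of $e^{i\omega\bar y+n(\hat k(i\omega)-1)}\hat f(i\omega)$ is
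\[
\hat f(0)e^{-\Sigma^2\omega^2/2}+O\big((\omega^2+n\omega^4+n^2\omega^6)e^{-cn\omega^2}\big).
\]
Integration gives the second formula. For the first, replace $\hat f$ by $1$.
\end{proof}

If the law of the work arriving in time $t$ is tilted by $e^{-\theta_0y}$, its mean becomes $t-x$ and its variance $t\psi''(\theta_0)$. With $s_0=\psi(\theta_0)$, Lemma \ref{CP} therefore gives
\begin{equation}\label{g}
g_t(t-x)=\frac{e^{s_0t-\theta_0x}}{\sqrt{2\pi t\psi''(\theta_0)}}\big[1+O(t^{-1})\big]\qquad(u\le u_1,\ t\to\infty).
\end{equation}

\paragraph{The transform for large $x$.}
For real $a\ge-\beta$ and $y$,
\begin{equation}\label{ineq}
\begin{gathered}
\Re\psi'(a+iy)\ge\psi'(a),\qquad \Re\kappa(a+iy)\ge\kappa(a),\qquad |\Im\psi(a+iy)|\le C|y|,\\
\Re\psi(a+iy)\le\psi(a)-c\min(y^2,1).
\end{gathered}
\end{equation}
The last inequality comes from \eqref{cf}, with $c$ uniform for bounded $a$. On $(\theta_*,\infty)$ both $\psi'$ and $\kappa$ are increasing, with values in $(0,1)$. Hence $\Re\psi'>0$ on the half-plane $\Re\theta>\theta_*$, and $\psi$ is one-to-one there. Let $\Phi$ be its inverse, with $\Phi(s_*)=\theta_*$. Note also that $\psi(\theta)-\theta$ is bounded on $\Re\theta\ge-\beta_1$.

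Near $s_*$, two roots of $\psi(\theta)=s$ matter. Define the analytic function $\zeta(w)=w+O(w^2)$ by $\psi(\theta_*+\zeta(w))=s_*+w^2d$, and put
\[
G(w)=\frac{\kappa(\theta_*+\zeta(w))^2\,\zeta'(w)}{(w+h)^2}.
\]
On a fixed disc $|w|\le\eta_1$ the function $G$ is analytic, $|G|\asymp1$, and $G$ is positive for real $w$. This is clear when $h$ is bounded away from $0$. For small $h$ we have $\theta_*+\zeta(h)=0$, and it follows from
\[
\frac{\kappa(\theta_*+\zeta(w))}{w+h}=\frac{(w-h)d}{\zeta(w)-\zeta(h)} .
\]

By \eqref{ineq}, the only zero of $\psi-s_*$ in $\Re\theta\ge\theta_*$ is the double zero $\theta_*$. By compactness this remains true in $\Re\theta\ge\theta_*-\eta_0$, for a fixed $\eta_0\in(0,\beta_1-\beta)$. Take $\eta_1$ small, so that in particular $|\zeta|\le\eta_0/2$ on the disc, and let $s=s_*+w^2d$ with $|w|\le\eta_1$. By Rouch\'e's theorem the only roots in that half-plane are $\theta_*+\zeta(\pm w)$. On its boundary $\kappa^2/(\psi-s)=(\theta-1)^{-1}+O(|\theta-1|^{-2})$. Moving the line of inversion in \eqref{LT} to this boundary, we get
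\begin{equation}\label{two}
e^{-\theta_*x}\Delta(s)=\frac{(w+h)^2G(w)e^{x\zeta(w)}-(w-h)^2G(-w)e^{x\zeta(-w)}}{2wd}+O(e^{-\eta_0x}).
\end{equation}

Away from $s_*$, one root suffices. Write $s=\sigma+i\omega$ and $\tilde s=s+\rho$. Let $\mathcal D_\eta$ be the set where $\Phi(s)$ is defined and both $\Re\Phi(s)$ and $\Re\tilde s$ are at least $\theta_*+\eta$. For $s\in\mathcal D_\eta$ and $\theta=\theta_*+iy$, integration of $\psi'$ from $\theta$ to $\Phi(s)$ gives
\[
|s-\psi(\theta)|\ge c|\Phi(s)-\theta|\ge c(1+|\omega-y|).
\]
Moving the line in \eqref{LT} to $\Re\theta=\theta_*$, we get
\begin{equation}\label{one}
e^{-\theta_*x}\Delta(s)=\frac1{E(s)}-Q(s),\qquad E(s)=\frac{\psi'(\Phi(s))}{\kappa(\Phi(s))^2}\,e^{-x(\Phi(s)-\theta_*)},
\end{equation}
where, with $Q_0=e^{-\theta_*x}\bar\rho(x)$,
\begin{equation}\label{Q}
Q(s)=Q_0+\frac1{2\pi}\int_{-\infty}^\infty e^{ixy}\Big[\frac{\kappa^2}{\tilde s-\theta}+\frac{\rho\kappa^2\hat b}{(\tilde s-\theta)^2}+\frac{\rho^2\kappa^2\hat b^2}{(\tilde s-\theta)^2(s-\psi)}\Big]dy .
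\end{equation}
The bracket equals $\kappa^2/(s-\psi)$, evaluated at $\theta=\theta_*+iy$. The part $1/(\tilde s-\theta)$ of its first term integrates to zero. The functions $\kappa^2-1$ and $\rho\kappa^2\hat b$ are transforms of functions $l_1,l_2$ that are $O(e^{-\beta_1y})$. So the first two terms contribute
\begin{equation}\label{Q12}
e^{-\theta_*x}\int_0^\infty e^{-\tilde sy}\,[l_1(x+y)+y\,l_2(x+y)]\,dy,
\end{equation}
which is the Fourier transform of a tame function. In particular $Q$ is bounded on $\mathcal D_\eta$.

Fix $\delta=\frac12\eta_1^2\min_\rho d$, and fix $\sigma_1\ge1$ with $s_0\le\sigma_1$ whenever $u\le u_1$. Put $\sigma_+=\max(\sigma,s_*)$. We claim that for some $\eta>0$
\begin{equation}\label{gain}
\min(\Re\Phi(s),\Re\tilde s)\ge\Phi(\sigma_+)+\eta\qquad(s_*-\eta\le\sigma\le\sigma_1,\ |\omega|\ge\delta).
\end{equation}
Indeed, suppose that $\psi(\theta)=s$ for such an $s$, with $\Re\theta\ge\theta_*$. By \eqref{ineq}, $|\Im\theta|\ge\delta/C$, and so $\psi(\Re\theta)\ge\sigma+2\eta\ge\sigma_++\eta$ if $\eta$ is small. Since $\psi'<1$, this gives $\Re\theta\ge\Phi(\sigma_+)+\eta$. In particular the curve $\psi(\theta_*+i\mathbb R)$ avoids the set in \eqref{gain}. It also avoids the half-plane $\sigma>s_*$. The union of these two sets is connected, so $\Phi$ is defined on all of it, by the argument principle. The bound on $\Re\tilde s$ follows from $\sigma_++\rho=\Phi(\sigma_+)+\rho\hat b(\Phi(\sigma_+))$.

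The same argument gives
\begin{equation}\label{quad}
\Re\Phi(s)\ge\Phi(\sigma)+c\min(\omega^2,1)\qquad(s_*<\sigma\le\sigma_1).
\end{equation}
It also shows that each half-plane $\sigma\ge s_*+c$ lies in some $\mathcal D_{\eta'}$.

Because of the atoms, the transform of $\V(x)$ does not decay as $|\omega|\to\infty$. The next lemma shows that high frequencies are nevertheless negligible for the density.

\begin{lemma}\label{local}
Let $x$ be large and $s_*-\eta\le\sigma\le\sigma_1$. Then $\Delta(\sigma+i\omega)\ne0$ for $|\omega|\ge\delta$. If $\sigma>r_*$, then
\begin{equation}\label{inv}
\frac{p(t|x)}{1-\rho}=\frac1{2\pi i}\int_{\sigma-i\delta}^{\sigma+i\delta}\frac{e^{st}}{\Delta(s)}\,ds+O\big(e^{\sigma t-x\Phi(\sigma_+)-cx}\big).
\end{equation}
If $\sigma<r_*$ and $\Delta$ has no zero on $\Re s=\sigma$, then \eqref{inv} holds after adding the residues of $e^{st}/\Delta(s)$ in $\Re s>\sigma$.
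\end{lemma}

\begin{proof}
For a function $f$ of $\omega$, set equal to zero on $|\omega|<\delta$, let
\[
\|f\|=\|f\|_\infty+\|f\|_2+\|\check f\|_\infty,
\]
where $\check f$ is the inverse Fourier transform. This norm is submultiplicative, by the Cauchy--Schwarz inequality, and a factor $e^{-i\omega x}$ does not change it. We have $\|f\|\le C$ in each of two situations: when $\|f\|_1+\|f\|_\infty\le C$, and when $f$ is the restriction of the Fourier transform of a tame function.

Let $M(\omega)$ be the supremum of $|\hat b|+|\hat b'|+|\hat b''|+|\kappa-1|+|\kappa'|$ over $\Re\theta\ge-\beta$, $|\theta-i\omega|\le C_1$. Here $C_1$ is so large that this set contains $\theta_*+i\omega$, $\tilde s$ and $\Phi(s)$. By Cauchy's estimates, $M(\omega)^2$ is at most a constant times the area integral of $|\hat b|^2+|\kappa-1|^2$ over a slightly larger set. Plancherel's theorem then gives $\|M\|_2+\|M\|_\infty\le C$.

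We have $\Phi=\tilde s-\rho\hat b(\Phi)$. So each $f\in\{\hat b,\hat b',\kappa-1\}$ satisfies $f(\Phi)=f(\tilde s)+O(M^2)$, and hence $\|f(\Phi)\|\le C$. Since $|\kappa(\Phi)|\ge c$ by \eqref{ineq},
\[
\frac{\psi'(\Phi)}{\kappa(\Phi)^2}-1=\rho\hat b'(\Phi)-2(\kappa(\Phi)-1)+O(M^2)
\]
also has bounded norm. Put $E_0=e^{-x(\tilde s-\theta_*)}$ and $\epsilon_x=e^{-x(\Phi(\sigma_+)-\theta_*+\eta)}$. By \eqref{gain} and Taylor's formula, $|E_0|\le\epsilon_x$ and
\[
e^{-x(\Phi-\theta_*)}=E_0\,[1+x\rho\hat b(\Phi)]+O(x^2M^2\epsilon_x).
\]
Therefore $\|E-E_0\|\le Cx^2\epsilon_x$.

The third term in \eqref{Q} contributes $O\big(\int M(y)^2(1+|\omega-y|)^{-3}dy\big)$, which is bounded and integrable in $\omega$. With \eqref{Q12} this gives $\|Q-Q_0\|\le C$. Hence $|EQ|<1$ for large $x$, so that $\Delta\ne0$, and
\[
\Big\|\frac{E}{1-EQ}-\frac{E_0}{1-E_0Q_0}\Big\|\le\sum_{n\ge0}\|E^{n+1}Q^n-E_0^{n+1}Q_0^n\|\le\sum_{n\ge0}(Cx^2\epsilon_x)^{n+1}\le Cx^2\epsilon_x .
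\]
The atoms of $\V(x)$ have transform $(1-\rho)e^{-\theta_*x}E_0/(1-E_0Q_0)$. So the function inside the first norm, multiplied by $(1-\rho)e^{-\theta_*x}$, is the transform of $p(t|x)$. On $|\omega|\le\delta$ the transform of the atoms is $O((1-\rho)e^{-\theta_*x}\epsilon_x)$. Fourier inversion in $L^2$ now gives \eqref{inv}.

The $L^2$ bound is uniform in $\sigma$, so integrals over horizontal segments tend to zero along a sequence of heights. The transform of the atoms is analytic for $\sigma\ge s_*-\eta$. We may therefore move the line to the left, which proves the last statement.
\end{proof}

\paragraph{Range II.}
Put $s=s_*+\xi d/x^2$ and $v=xw$, so that $\xi=v^2$, and let
\[
N(\xi)=\frac{xd}{G(0)}\,e^{-\theta_*x}\Delta(s).
\]
By \eqref{two}, for $1\le|v|\le\eta_1x$,
\[
N(v^2)=\frac{(v+H)^2e^{v+\Lambda(v)}-(v-H)^2e^{-v+\Lambda(-v)}}{2v}+O(xe^{-\eta_0x}),
\]
where $\Lambda(v)=x(\zeta(w)-w)+\log(G(w)/G(0))$. If $\eta_1$ was chosen small, then $|\Lambda(\pm v)|\le C|v|^2/x\le|v|/10$. By the maximum principle,
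\begin{equation}\label{Nclose}
N(\xi)-N_H(\xi)=O\big((1+H)^2/x\big)\quad\text{on bounded sets of }\xi .
\end{equation}

Let $\xi_0=-(v_1^2+v_2^2)/2$. Suppose that $\Re\xi\ge\xi_0$ and $C_0\le|\xi|\le\eta_1^2x^2$, with $C_0$ large. Then we may take $\Re v\ge0.7|v|$, and
\[
|N|\ge\frac{c|v+H|^2}{|v|}e^{\Re v-|v|/10},\qquad
|N-N_H|\le\frac{C|v+H|^2|v|}{x}e^{\Re v+|v|/10}.
\]
Also $|N_H|\ge c|v+H|^2e^{\Re v}/|v|$, and so
\begin{equation}\label{Nfar}
\Big|\frac1N-\frac1{N_H}\Big|\le\frac{C|v|^3e^{-|v|/2}}{x(1+H)^2}.
\end{equation}

On the boundary of $\{\Re\xi\ge\xi_0,\ |\xi|\le C_0\}$ we have $|N_H|\ge c(1+H)^2$, by compactness in $H$. By \eqref{Nclose} and Rouch\'e's theorem, $N$ has exactly one zero $\xi_1$ in this set when $x$ is large. This zero is real, and
\[
\xi_1=-v_1^2+O(1/x),\qquad 1/N'(\xi_1)=a_1[1+O(1/x)].
\]
For real $s\in[s_*+\eta_1^2d,0]$ and large $x$, \eqref{one} shows that $\Delta(s)>0$. Therefore $r_*=s_*+\xi_1d/x^2$. Since $G(0)=\kappa(\theta_*)^2/h^2$, this proves \eqref{rF}.

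Now apply Lemma \ref{local} on the line $\Re\xi=\xi_0$, and use \eqref{Nclose} and \eqref{Nfar} to replace $N$ by $N_H$. The exponentially small terms can be absorbed because $1+H\le Cx$. We obtain
\begin{multline*}
p(t|x)=F(x)e^{r_*t}\\
+\frac{(1-\rho)d^2e^{s_*t-\theta_*x}}{G(0)\,x}\Big[f_H(\tau)-a_1e^{-v_1^2\tau}+O\Big(\frac{e^{\xi_0\tau}}{x(1+H)^2}\Big)\Big].
\end{multline*}
By \eqref{rF} and Lemma \ref{theta}, for large $x$,
\begin{equation}\label{II}
\begin{split}
\frac{p(t|x)}{F(x)e^{r_*t}}&=1+e^{O((1+\tau)/x)}\big[\Theta_H(\tau)-1+O(e^{-c\tau}/x)\big]\\
&=\Theta_H(\tau)+O(e^{-c\tau}/x).
\end{split}
\end{equation}
Together with \eqref{I}, this proves part 3 of the theorem.

We can now prove \eqref{main} in Ranges I and II. For small $u$ write $\theta_0=\theta_*+\zeta(w_0)$, and let $\varphi(w)=tw^2d-x\zeta(w)$. Then $\varphi'(w_0)=0$, $s_0t-\theta_0x=s_*t-\theta_*x+\varphi(w_0)$, and
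\begin{equation}\label{w0}
w_0=\frac{u}{2d}[1+O(u)],\qquad \lambda^2:=\varphi''(w_0)=t\psi''(\theta_0)\zeta'(w_0)^2=2td\,[1+O(u)].
\end{equation}
In Ranges I and II we have $x^2\le Ct$, so $u$ is small once $t_0$ is large. Moreover
\[
\varphi(w_0)=-\frac1{4\tau}+O(x^3/t^2)=-\frac1{4\tau}+O(u).
\]
The definition of $G$ gives
\[
\frac{\kappa(\theta_0)}{\kappa(\theta_*)}=\Big(1+\frac{w_0}h\Big)[1+O(u)]=\Big(1+\frac1{2H\tau}\Big)[1+O(u)].
\]
So \eqref{g} shows that $J=1+O((1+x)/t)$. In Range I we have $\Theta_H=1+O(e^{-ct})$. In Range II we have $\Theta_H\ge c$ and $e^{-c\tau}/x\le Cx/t$. Hence \eqref{I} and \eqref{II} give \eqref{main}.

In the remaining ranges $\tau<\tau_0$, so it is enough to prove \eqref{short}.

\paragraph{Range III.}
Here $w_0\ge c/x$ and $t\le Cx^2$, so the main term in \eqref{short} is at least $c(1-\rho)x^{-3}e^{s_0t-\theta_0x}$. We may thus use \eqref{inv} with $\sigma=s_0$ and discard its error term. For $\Re w\ge w_0$ and $|w|\le\eta_1$, \eqref{two} gives
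\[
\frac{e^{st}\,ds}{\Delta(s)}=e^{s_*t-\theta_*x}\,\frac{4d^2w^2e^{\varphi(w)}}{(w+h)^2G(w)\,[1-q(w)]}\,dw,
\]
where
\[
q(w)=\Big(\frac{w-h}{w+h}\Big)^2\frac{G(-w)}{G(w)}\,e^{-x[\zeta(w)-\zeta(-w)]}+O(e^{-cx}).
\]
The function $\zeta(w)-\zeta(-w)$ is imaginary on the imaginary axis, and its derivative is close to $2$. Hence
\begin{equation}\label{odd}
x\,\Re[\zeta(w)-\zeta(-w)]\ge\tfrac32xw_0\ge\frac1{2\tau},
\end{equation}
and $|q|\le1/2$ if $\tau_0$ is small and $x_1$ is large.

In the $w$-plane the path is an arc of a hyperbola through $w_0$. Its ends are $w_1$ and $\bar w_1$, where $y_1=\Im w_1\ge c$. We replace it by the segment $\Re w=w_0$, $|\Im w|\le y_1$, and two horizontal segments. For small $u_0$ we have $\Re\varphi''\ge td$. So $\Re\varphi$ is convex on the horizontal segments, and it is at most $\varphi(w_0)-ct$ at their left ends. By \eqref{gain} it is at most $\varphi(w_0)-\eta x$ at their right ends. These segments are therefore negligible.

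On the vertical segment put $w=w_0+iz/\lambda$. Using \eqref{w0} and $2w_0d=u\zeta'(w_0)$, its contribution to $p(t|x)/(1-\rho)$ is
\begin{equation}\label{III}
\frac{u^2}{\kappa(\theta_0)^2}\,\frac{e^{s_0t-\theta_0x}}{\sqrt{2\pi t\psi''(\theta_0)}}\cdot\frac1{\sqrt{2\pi}}\int_{|z|\le\lambda y_1}\frac{A(z)\,m(z)}{1-q(w)}\,dz .
\end{equation}
Here $A(z)=e^{\varphi(w)-\varphi(w_0)}G(w_0)/G(w)$, and $m=m_{\mu,\nu}$ with
\[
\mu=\frac1{\lambda w_0}=\mu_H[1+O(u)],\qquad \nu=\frac1{\lambda(w_0+h)}=\nu_H[1+O(u)].
\]
We compare this integral with \eqref{R}, one factor at a time.

The third and fourth derivatives of $\varphi$ are $O(x)$, and $|\varphi(w)-\varphi(w_0)+z^2/2|\le Cuz^2\le z^2/4$. Hence, with real and bounded $c_1,c_3$,
\[
A(z)=e^{-z^2/2}\big[1+it^{-1/2}(c_1z+c_3z^3)\big]+O(t^{-1}e^{-z^2/5}).
\]
By \eqref{m}, with a real $c_2=O(u\sqrt\tau)$,
\[
m-1=O\big(\sqrt\tau\,(|z|+z^2)\big),\qquad m-m_H=ic_2z+O\big(u\tau z^2(1+|z|)\big).
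\]
Odd terms integrate to zero. Since $u\tau=d/x$ and $\tau/t=d/x^2$, we get
\begin{equation}\label{first}
\int Am\,dz-\int e^{-z^2/2}m_H\,dz=O\big(u\tau+\sqrt{\tau/t}+1/t\big)=O(1/x).
\end{equation}

Next let $v$ be as in \eqref{R}. Then $xw=v[1+O(u)]$ and $u=d/(x\tau)\le C|v|/x$. It follows that
\[
x[\zeta(w)-\zeta(-w)]=2v+O\Big(\frac{|v|^2}x\Big),\qquad \frac{w-h}{w+h}=\frac{v-H}{v+H}+O\Big(\frac{|v|}x\Big),
\]
and $G(-w)/G(w)=1+O(|v|/x)$. With \eqref{odd} this gives
\[
|q(w)-q_H(v)|\le Cx^{-1}|v|^2e^{-1/(2\tau)}+Ce^{-cx}\le C(1+z^2)/x .
\]
We also have
\[
|Am-e^{-z^2/2}m_H|\,|q_H|\le C(t^{-1/2}+u\sqrt\tau)\,e^{-1/\tau}e^{-z^2/6}\le Cx^{-1}e^{-z^2/6}.
\]
So the integrals of $Amq/(1-q)$ and of $e^{-z^2/2}m_Hq_H/(1-q_H)$ differ by $O(1/x)$. The part $|z|>\lambda y_1$ of \eqref{R} is $O(e^{-ct})$. With \eqref{first}, the last factor in \eqref{III} is therefore $R_H(\tau)+O(1/x)$. Since $R_H\ge1/2$ for small $\tau_0$, \eqref{g} now gives \eqref{short}.

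\paragraph{Range IV.}
Now $s_0$ lies in $[s_*+c,\sigma_1]$. On the segment in \eqref{inv} with $\sigma=s_0$, \eqref{one} gives
\[
\frac1{\Delta(s)}=\frac{\psi'(\Phi)}{\kappa(\Phi)^2}\,e^{-x\Phi}\,[1+O(e^{-cx})].
\]
The exponent $st-x\Phi(s)$ is stationary at $s_0$, with second derivative $t\psi''(\theta_0)/u^2$. By \eqref{quad} its real part falls by at least $cx\omega^2$ along the segment. The parameters $(\rho,u)$ range over a compact set, so Laplace's method applies uniformly. It gives
\[
p(t|x)=(1-\rho)\frac{u^2}{\kappa(\theta_0)^2}\,\frac{e^{s_0t-\theta_0x}}{\sqrt{2\pi t\psi''(\theta_0)}}\,[1+O(1/x)].
\]
Here $\tau=O(1/x)$, so $R_H=1+O(1/x)$, and \eqref{g} gives \eqref{short}.

\paragraph{Range V.}
This is the only range in which we use the lower bound on $b$. Choose $u_1\ge1/2$ so that $\theta_0\ge4$ for $u>u_1$. We have $(\psi'/\kappa)^2=1+\hat f$ for a real function $f$ with $|f(y)|\le Ce^{2y}$. This follows by expanding $1/\kappa$ in a geometric series and using $\bar B^{*n}(y)\le y^{n-1}/(n-1)!$. Let $\mathbf S_t$ be the work arriving in time $t$. We claim that
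\begin{equation}\label{exact}
p(t|x)=(1-\rho)\big\{g_t(t-x)+\E[f(t-x-\mathbf S_t)]\big\},\qquad x<t<2x .
\end{equation}

Kendall's identity \cite{KE} states that, for $y>0$ and $\Re s>0$,
\[
e^{-y\Phi(s)}=e^{-\tilde sy}+\int_y^\infty e^{-st}\,\frac yt\,g_t(t-y)\,dt .
\]
Differentiation in $s$ gives
\[
\frac{e^{-y\Phi}}{\psi'(\Phi)}=e^{-\tilde sy}+\int_y^\infty e^{-st}g_t(t-y)\,dt .
\]
Integrate this over $y$ against $\delta_x(dy)+f(y-x)\,dy$, with $\Re s$ large. We find that $\psi'(\Phi)\kappa(\Phi)^{-2}e^{-x\Phi}$ is the transform of an atom at $x$ plus the expression in braces in \eqref{exact}. By \eqref{one} it differs from $1/\Delta(s)$ by $O(e^{-2x\Re s})$ in a right half-plane, for fixed $x$. A signed measure whose transform obeys such a bound vanishes on $[0,2x)$. This proves \eqref{exact}.

Now tilt the law of $\mathbf S_t$ by $e^{-\theta_0y}$ and multiply the variable by $\theta_0$. The result $\mathbf S$ is compound Poisson, with mean $\bar y=\theta_0(t-x)$, and we call its density $g$. The two bounds on $b$ give $\theta_0\hat b(\theta_0)\asymp1$. So its jump density $k(y)=e^{-y}b(y/\theta_0)/(\theta_0\hat b(\theta_0))$ is tame, and it has $n=\rho t\hat b(\theta_0)\asymp t/\theta_0$ expected jumps. The function $f_0(y)=e^{-y}f(y/\theta_0)$ is also tame. We claim that
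\begin{equation}\label{ratio}
\frac{\E[f_0(\bar y-\mathbf S)]}{g(\bar y)}=\hat f_0(0)+O(1/n).
\end{equation}
For large $n$ this is Lemma \ref{CP}. For bounded $n$ we have $\bar y\le C$ and $t-x\le C/t$. Then $g(\bar y)\ge ne^{-n}k(\bar y)\ge cn$ by the lower bound on $b$, and \eqref{ratio} holds because $f_0$ is bounded.

Undoing the tilt and the scaling turns \eqref{ratio} into
\[
\frac{\E[f(t-x-\mathbf S_t)]}{g_t(t-x)}=\frac{\hat f_0(0)+O(1/n)}{\theta_0}=\hat f(\theta_0)+O(1/t).
\]
We have $1+\hat f(\theta_0)=u^2/\kappa(\theta_0)^2\ge1/4$ and $R_H=1+O(1/x)$. So \eqref{exact} gives \eqref{short}, and Theorem \ref{th1} is proved.

\section{Derivations for the case of heavy tails}

Now $\rho$ is fixed and $\bar B$ is regularly varying. The variable $\mathbf W$ is a geometric sum of variables with density $\bar B$, with $\rho/(1-\rho)$ terms on average. A bounded regularly varying density is subexponential. For such a density, the density of a geometric sum is asymptotic to the mean number of terms times the density of one term (see \cite{AFK} and \cite[Chapter 4]{FKZ}). So the density of $\mathbf W$ at $y$ is asymptotic to $\rho\bar B(y)/(1-\rho)$.

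Put $\varepsilon=e^{-\ell}=\Pr[\mathbf W>x]$, $\mathbf Y=\mathbf W/x$ and $r=x^{-1/8}$. By Karamata's theorem $\varepsilon$ is regularly varying with index $1-\alpha$, and
\begin{equation}\label{Ydens}
\Pr[\mathbf Y\in dy]=(\alpha-1+o(1))\,\varepsilon\,y^{-\alpha}dy\quad\text{uniformly on }[\tfrac12,1].
\end{equation}
Also $\varepsilon_1:=\Pr[\mathbf Y>r]=\varepsilon^{7/8+o(1)}$. We fix $M\ge2$. In this section constants may depend on $M$, $\delta$, $\rho$ and $\bar B$.

\paragraph{The transform.}
Put $s=(1-\rho)z/x$ and $D(y)=\Delta(s;xy)/(1-\rho)$, with $D=1$ on $y\le0$. Taking Laplace transforms shows that \eqref{LT} is equivalent to the delay equation
\[
D'(y)=z\,\E[D(y-\mathbf Y)],\qquad y>0 .
\]
We treat delays longer than $r$ as a perturbation. For $j=0,1$ let $D_j$ solve
\[
D_j'(y)=z\,\E[D_j(y-\mathbf Y);\mathbf Y\le r],\qquad D_j(0)=1,\qquad D_j=j\ \text{on }y<0 .
\]
Let $\Re z\le0$ and $|z|\le4M\ell$. Put $u_j(y)=e^{-zy}D_j(y)$, and let $\|u_j\|$ be its supremum norm on $[-r,1]$. Then
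\[
u_j'(y)=z\,\E[u_j(y-\mathbf Y)-u_j(y);\mathbf Y\le r]+O\big((\ell^2r+\ell\varepsilon_1)\|u_j\|\big).
\]
The integral of the first term over $[0,y]$ is $O(\ell r\|u_j\|)$. So $u_j=1+O(x^{-c}\|u_j\|)$ on $[0,1]$, while $|u_j|\le1$ on $[-r,0]$. Hence $\|u_j\|\le2$ and
\begin{equation}\label{Dj}
D_j(y)=e^{zy}[1+O(x^{-c})],\qquad 0\le y\le1 .
\end{equation}

By variation of constants,
\[
D(y)=D_1(y)+z\int_0^yD_0(v)\,\E[D(y-v-\mathbf Y);\mathbf Y>r]\,dv .
\]
Since $\ell\varepsilon_1\to0$, this shows that $D$ is bounded on $[0,1]$, and then that $D=D_1+O(\ell\varepsilon_1)$. In particular,
\begin{equation}\label{pos}
D(1)>0\quad\text{for real }z\in[-\ell/2,0].
\end{equation}
Substituting once more and using \eqref{Dj}, we get
\[
D(1)=D_1(1)+z\,\E\Big[\int_0^1e^{z\max(v,\mathbf U)}[1+O(x^{-c})]\,dv;\ \mathbf Y>r\Big]+O(\ell^2\varepsilon_1^2),
\]
where $\mathbf U=(1-\mathbf Y)^+$.

From now on let $\Re z\le-\ell/2$. The event $r<\mathbf Y\le1/2$ contributes $O(\ell\varepsilon_1\varepsilon^{1/4})=O(\varepsilon x^{-c})$. The event $\mathbf Y>1/2$ has probability $O(\varepsilon)$, and
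\[
z\int_0^1e^{z\max(v,\mathbf U)}dv=e^z-(1-z\mathbf U)e^{z\mathbf U}.
\]
As $\Pr[\mathbf U=0]=\varepsilon$, it follows that
\[
D(1)=D_1(1)-\varepsilon-\E\big[(1-z\mathbf U)e^{z\mathbf U};\,0<\mathbf U<\tfrac12\big]+O(\varepsilon x^{-c}).
\]
Put $z=-\ell w$. By \eqref{Ydens}, the last expectation multiplied by $\ell/\varepsilon$ tends to
\[
(\alpha-1)\int_0^\infty(1+wv)e^{-wv}dv=\frac{2(\alpha-1)}w .
\]
We can therefore write
\begin{equation}\label{chi}
D(1)=D_1(1)\big[1-e^{-(z+\ell-\chi(z))}\big],\qquad \ell\,\chi(-\ell w)\to\frac{2(\alpha-1)}{w}.
\end{equation}
Here $\chi$ is analytic, it is real for real $z$, and the convergence is uniform on $\Re w\ge1/2$, $|w|\le4M$. By Cauchy's formula the derivatives in $w$ also converge in the interior. In particular $\chi^{(j)}(z)=O(\ell^{-j-1})$ there.

\paragraph{The poles.}
For real $|y|\le2M\ell$, the contraction principle gives a unique solution $z(y)=-\ell+iy+O(1/\ell)$ of $z+\ell-\chi(z)=iy$. The zeros of $D(1)$ in the corresponding region are the points $z_n=z(2\pi n)$. By \eqref{Dj} and \eqref{chi}, the function $\Psi(z)=\varepsilon/D(1)$ has a simple pole at $z_n$, with residue $\gamma_n=1+o(1)$ uniformly in $n$.

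The zero $z_0=-\ell+(2(\alpha-1)+o(1))/\ell$ is real. By \eqref{pos} it is the largest real zero. Hence $r_*=(1-\rho)z_0/x$ and $F/|r_*|=\gamma_0/(\varepsilon|z_0|)$, which proves part 1.

Implicit differentiation gives
\[
z'(0)=\frac{i}{1-\chi'(z_0)},\qquad z''(0)=-\frac{4(\alpha-1)+o(1)}{\ell^3},\qquad z'''(y)=O(\ell^{-4}).
\]
Define $L(x)=x(1-\chi'(z_0))/(1-\rho)$. By \eqref{chi} it has the stated expansion. For each fixed $n$,
\begin{equation}\label{zn}
z_n-z_0=\frac{2\pi in}{1-\chi'(z_0)}-\frac{8\pi^2(\alpha-1)n^2+o(1)}{\ell^3}.
\end{equation}
We also have
\begin{equation}\label{gap}
\Re z_n-z_0\le-cn^2/\ell^3,\qquad 2\pi|n|\le2M\ell .
\end{equation}
For $|n|\le c_0\ell$ with $c_0$ small, this follows from Taylor's formula. For the other $n$ put $y=2\pi n/\ell$. Then \eqref{chi} gives $\ell(\Re z_n-z_0)=-2(\alpha-1)y^2/(1+y^2)+o(1)$, and \eqref{gap} follows again.

\paragraph{Inversion.}
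Put $a=(1-\rho)t/x$, so that $a\ge c\ell^3$, and let $\lambda=|z_0|\le\ell$. The measure
\[
\nu(dy)=\varepsilon e^{-z_0y}\Pr[(1-\rho)\V(x)/x\in dy]
\]
has transform $\Psi(z_0+\xi)$ for $\Re\xi>0$. With $k_*(v)=e^{-v}\mathbf 1_{v>0}$,
\begin{equation}\label{tail}
\lambda\varepsilon e^{-r_*t}\Pr[\V(x)>t]=\int\lambda k_*(\lambda(y-a))\,\nu(dy).
\end{equation}

Let $n_1=\lceil M\ell/(2\pi)\rceil$ and
\[
\vartheta(y)=\mathbf 1_{y>0}\sum_{|n|\le n_1}\gamma_ne^{(z_n-z_0)y}.
\]
The function $\Omega(\xi)=\Psi(z_0+\xi)-\hat\vartheta(\xi)$ is analytic on the rectangle $|\Re\xi|\le1$, $|\Im\xi|\le(2n_1+1)\pi$. On the boundary, $\Psi=O(1)$ by \eqref{chi}, and $\hat\vartheta=O(\log\ell)$. By the maximum principle and Cauchy's estimate, $\Omega(i\omega)$ and $\Omega'(i\omega)$ are $O(\log\ell)$ for $|\omega|\le M\ell$.

Let $\mathcal K$ be the class of real continuous functions that are $O((1+|v|)^{-4})$ and whose Fourier transform has compact support. It contains
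\[
k_0(v)=\Big(\frac{\sin v}v\Big)^4+\Big(\frac{\sin(v+1)}{v+1}\Big)^4\asymp(1+|v|)^{-4}.
\]
Let $k\in\mathcal K$ and $\tilde k(\omega)=\int e^{i\omega v}k(v)\,dv$. Take $M\ge4$ so large that $\tilde k$ vanishes outside $[-M,M]$. Parseval's formula and one integration by parts give
\begin{equation}\label{pars}
\begin{split}
\int\lambda k(\lambda(y-a))\,[\nu(dy)-\vartheta(y)\,dy]
&=\frac1{2\pi}\int e^{i\omega a}\,\tilde k(\omega/\lambda)\,\Omega(i\omega)\,d\omega\\
&=O\Big(\frac{\ell\log\ell}{a}\Big)=o(1).
\end{split}
\end{equation}
To justify the first equality, insert a factor $e^{-\xi y}$ and let $\xi\downarrow0$. Monotone convergence applies if $k\ge0$, and the general case follows by adding a multiple of $k_0$.

By \eqref{gap}, $|\vartheta|\le C\ell$ everywhere, and $|\vartheta|+|\vartheta'|\le C$ on $[a-1,a+1]$. So \eqref{pars} gives
\begin{equation}\label{smooth}
\int\lambda k(\lambda(y-a))\,\nu(dy)=\vartheta(a)\int k(v)\,dv+o(1).
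\end{equation}
By \eqref{zn}, each fixed term of $\vartheta(a)$ differs from $\exp(2\pi int/L(x)-2\pi^2n^2\varsigma)$ by $o(1)$, uniformly in $a\ge c\ell^3$. By \eqref{gap} the terms are dominated by $2e^{-cn^2}$. Hence, for every $M$, $\vartheta(a)$ equals the bracket in \eqref{heavy} up to $o(1)$.

Finally, $k_*$ lies between two members of $\mathcal K$ whose integrals are as close to $1$ as we wish. To construct them, first enclose $k_*$ between continuous, exponentially decaying functions with nearly the same integral. Convolve these with a narrow rescaling of $k_0$ of unit mass. This changes them by at most an arbitrarily small multiple of $k_0$, which we then add or subtract. Since $\nu$ is a positive measure, \eqref{smooth} extends to $k_*$, with the bracket in \eqref{heavy} in place of $\vartheta(a)$. That bracket is bounded away from zero by \eqref{wrapped}, and $\lambda\sim\ell$. So \eqref{tail} gives \eqref{heavy}, and Theorem \ref{th2} is proved.

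\section{Discussion}

Formula \eqref{main} separates three effects. The dominant pole gives the decay for very large times. The factor $\Theta_H(\tau)$ describes the approach to that decay on the scale $t\asymp x^2$, and it depends on the load and the service law only through $\tau$ and $H$. The factor $J$ carries the large deviations of the arriving work, and it tends to $1$ once $t$ is large and at least of order $x^2$. The fixed load and heavy traffic expansions of \cite{ZK1,ZK2} on the scale $t\asymp x^2$ are the cases $H\to\infty$ and $H=O(1)$ of one function.

Theorem \ref{th2} has a simple heuristic reading. A long sojourn is caused by other long jobs, and each job that is present throughout adds about $x/(1-\rho)$ to it. A fraction of order $1/\ell$ of these jobs arrive late or leave early, by a relative amount of order $1/\ell$. So each job adds a variance of order $\ell^{-3}$, in units of the squared period. About $\ell^3$ jobs are then needed to smooth out the steps, as \eqref{wrapped} shows.

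Some ranges are not covered. Theorem \ref{th1} requires a bounded service density, it is not uniform as $\rho\to0$, and it gives no approximation for bounded $t$. Theorem \ref{th2} treats neither $t=o(x\log^3x)$ nor heavy traffic.

\end{document}
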